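\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,array,float}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{What Anchors Compute:\\
Exact Factorization into Projections, a Universal\\
Alternating Pair, and a Decidability Threshold}
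\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational power of metric projections onto closed convex sets. With orthogonal input and output spaces, a map $f$ on a bounded subset of a Hilbert space is a finite product of projections \emph{if and only if} it is a strict contraction. The number of factors is governed by the Lipschitz constant alone: $N$ factors suffice when $\Lip(f)<\cos^N(\pi/2N)$ and do not suffice when $\Lip(f)>\cos^N(\pi/2N)$. We deduce that every strict contraction on a bounded set is a limit map of \emph{alternating projections}, and that one fixed hyperplane and one fixed convex set form a \emph{universal stored-program machine}. For polyhedra we prove a dichotomy. Alternating projections between \emph{two} polyhedra change faces only finitely often, with no nondegeneracy assumption. For rational data, termination is decidable and the limit can be computed exactly. Finite switching also holds for proximal gradient descent on convex piecewise linear-quadratic problems, including the Lasso. Cyclic projections onto \emph{three} rational polyhedra are Turing complete.
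\end{abstract}

\section*{Executive Summary (non-archival)}
Alpay, Kilictas and Alakkad~\cite{source} proposed a \emph{Manuscript Computer} (MC) whose instructions are nonexpansive maps, notably projections onto sets called anchors. They considered individual traces and finite programs of guarded affine instructions, made no universality claim, and listed depth bounds as future work. We settle universality and depth using projections as the only instructions. Key results: exact factorization with a sharp depth threshold (Theorem~\ref{thm:factor}), its in-place version (Theorem~\ref{thm:inplace}), arbitrary contractive limit maps for alternating projections (Theorem~\ref{thm:alt}), a universal pair of anchors (Theorem~\ref{thm:universal}), finite switching and decidability for two polyhedra (Theorem~\ref{thm:switch}, Corollary~\ref{cor:decide}), and undecidability for three (Theorem~\ref{thm:turing}).

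\section{Preliminaries and Notation}
\textbf{Spaces and operators.} All Hilbert spaces are real, and $\oplus$ is the orthogonal sum. We identify $\HH$ with the first summand of $\HH\oplus\cdots$. An \emph{anchor} is a nonempty closed convex set $C$, and \emph{projection} means the nearest-point map $P_C$ onto an anchor. It is characterized by
\begin{equation}\label{eq:vi}
v=P_Cu\quad\Longleftrightarrow\quad v\in C\ \text{ and }\ \ip{u-v}{c-v}\le0\ \text{ for all }c\in C.
\end{equation}
If $C$ is the closed convex hull of a set of generators, it suffices to check the inequality on the generators. Projections are firmly nonexpansive: $\norm{P_Cx-P_Cy}^2\le\ip{x-y}{P_Cx-P_Cy}$. See~\cite{bc} for these facts. A \emph{strict contraction} is a map with $\Lip(f)<1$.

\begin{table}[H]
\centering
\caption{Notation. Both thresholds increase to $1$; monotonicity follows from concavity of $\log\cos$.}
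\begin{tabular}{@{}L{4.2cm}L{10.2cm}@{}}
\toprule
$D$ & A nonempty bounded subset of $\HH$, not necessarily convex.\\
$s_N=\cos^N\frac{\pi}{2N}$, $N\ge1$ & Threshold for separate registers; $s_2=\frac12$ and $1-s_N\sim\frac{\pi^2}{8N}$.\\[3pt]
$q_N=\cos^N\frac{\pi}{N}$, $N\ge3$ & Threshold for in-place computation; $q_3=\frac18$ and $1-q_N\sim\frac{\pi^2}{2N}$.\\[3pt]
$\Pi$ & A finite product of projections.\\
$\Sigma,\Theta$ & Symmetric positive semidefinite matrices.\\
$\sgn$, $(\cdot)_+$ & Sign in $\{-1,0,1\}$; coordinatewise positive part.\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work and Positioning}
\textbf{Expressivity.} Products of linear orthogonal projections were studied by Oikhberg~\cite{oikhberg}. Turning a vector by many small projections is a classical device, used for instance in~\cite{kp}. The closest nonlinear results are the recent theorems of Goujon~\cite{goujon} and of Murari, Furuya and Sch\"onlieb~\cite{murari}: norm-constrained neural networks are dense among the $1$-Lipschitz maps between Euclidean spaces. Those theorems use specific layers and give approximation. We allow arbitrary convex anchors and obtain equality, also in infinite dimension, with a sharp dimension-free depth. Our path $\theta\mapsto(\cos\theta\,x,\sin\theta\,G(x))$ is a form of the construction that makes a contraction continuous in twice the dimension~\cite{alexander,bezdek}. The new point is that, after one coordinate is added, projections follow this path exactly up to a scalar, for all inputs at once.

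\textbf{Limits of projection methods.} For subspaces, cyclic projections converge to the projection onto the intersection~\cite{halperin}. For intersecting convex sets they converge weakly to some common point~\cite{bregman,bb}. Hundal~\cite{hundal} showed that norm convergence can fail, using a set generated by a prescribed curve; see~\cite{bt} for recent examples concerning Ces\`aro means. We borrow the idea of generating the set from the desired motion, and use it to prescribe how the limit depends on the starting point.

\textbf{Active sets and computation.} Standard finite identification theorems assume nondegeneracy~\cite{bm,lfp}. Without it, Fadili, Malick and Peyr\'e~\cite{fmp} confine the eventual active set between two extreme possibilities. In the piecewise linear-quadratic setting we show that it becomes constant. Our proof adapts the monotone quotients of the nonlinear power method~\cite{boyd}, Temple's eigenvalue inequality, and the strategy of bounding the length of the normalized orbit from the proof of Thom's gradient conjecture~\cite{kmp}. Turing completeness of piecewise linear recurrences is classical~\cite{ss}; in \S\ref{sec:three} we realize such a recurrence by three projections. To our knowledge, the factorization theorems, the universal pair and the polyhedral dichotomy are new.

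\section{Exact Factorization and Optimal Depth}
The first lemma is the familiar obstruction from the linear theory. The next two show that it is essentially the only obstruction.

\begin{lemma}[Angle budget]\label{lem:angle}
Let $\Pi$ be a product of $N$ projections. Suppose $\Pi x-\Pi y$ is nonzero and makes an angle $\omega$ with $x-y$. Then $\omega<N\pi/2$ and $\norm{\Pi x-\Pi y}\le\cos^N(\omega/N)\norm{x-y}$.
\end{lemma}

\begin{proof}
Let $h_k\ne0$ be the difference of the two states after $k$ projections, and let $\theta_k$ be the angle between $h_{k-1}$ and $h_k$. Firm nonexpansiveness gives $\theta_k<\pi/2$ and $\norm{h_k}\le\cos\theta_k\norm{h_{k-1}}$. Also $\omega\le\sum_k\theta_k$. The claim follows because $\log\cos$ is concave and decreasing on $[0,\pi/2)$.
\end{proof}

\begin{lemma}[One-coordinate completion]\label{lem:complete}
Let $g:D\to\HH'$ be a strict contraction. There is $\gamma:D\to\R$ such that $G=(g,\gamma):D\to\HH'\oplus\R$ is nonexpansive and $\norm{G(x)}^2-\norm{x}^2$ is constant on $D$.
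\end{lemma}

\begin{proof}
Since $D$ is bounded, $\psi(x)=\norm x^2-\norm{g(x)}^2$ is bounded and Lipschitz. For $b>\sup|\psi|$ put $\gamma=\sqrt{b+\psi}$. Then $\norm{G(x)}^2-\norm x^2=b$ and
\[
\Lip(\gamma)\le\frac{\Lip(\psi)}{2\sqrt{b-\sup|\psi|}}.
\]
For large $b$ we have $\Lip(g)^2+\Lip(\gamma)^2\le1$.
\end{proof}

\begin{lemma}[Turning step]\label{lem:turn}
Let $G$ be as in Lemma~\ref{lem:complete}, and put $u_\theta(x)=(\cos\theta\,x,\ \sin\theta\,G(x))$. Let $a>0$, $0\le\theta<\varphi\le\pi/2$ and $\delta=\varphi-\theta$. If $C$ is the closed convex hull of $a\cos\delta\;u_\varphi(D)$, then
\[
P_C\big(a\,u_\theta(x)\big)=a\cos\delta\;u_\varphi(x)\qquad(x\in D).
\]
\end{lemma}

\begin{proof}
The subtraction formulas give
\[
u_\theta(x)-\cos\delta\;u_\varphi(x)=\sin\delta\,\big(\sin\varphi\,x,\ -\cos\varphi\,G(x)\big).
\]
The inner product of this vector with $u_\varphi(y)-u_\varphi(x)$ is the nonnegative number $\sin\delta\sin\varphi\cos\varphi$ times
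\[
\ip{x}{y-x}-\ip{G(x)}{G(y)-G(x)}=\tfrac12\big(\norm{G(x)-G(y)}^2-\norm{x-y}^2\big)\le0.
\]
Here we used $2\ip{x}{y-x}=\norm y^2-\norm x^2-\norm{x-y}^2$, the same identity for $G(x)$ and $G(y)$, and the constancy of $\norm{G(x)}^2-\norm x^2$. Now apply~\eqref{eq:vi}.
\end{proof}

\begin{definition}[Depth]
The \emph{depth} of $f:D\to\HH'$ is the least $N\ge1$ for which some product $\Pi$ of $N$ projections, in some Hilbert space $\HH\oplus\HH'\oplus\mathcal W$, satisfies $\Pi(x,0,0)=(0,f(x),0)$ for all $x\in D$. It is infinite if there is no such product.
\end{definition}

\begin{theorem}[Factorization; sharp depth threshold]\label{thm:factor}
Let $f:D\to\HH'$ be any map and let $N\ge1$.
\begin{enumerate}
\item[(i)] If $\Lip(f)<s_N$, then $f$ has depth at most $N$, and the workspace $\mathcal W=\R$ suffices.
\item[(ii)] If $\Lip(f)>s_N$, then $f$ has depth greater than $N$.
\end{enumerate}
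In particular, $f$ has finite depth if and only if it is a strict contraction.
\end{theorem}

\begin{proof}
Input and output differences are orthogonal, so (ii) follows from Lemma~\ref{lem:angle} with $\omega=\pi/2$.

In (i) we have $N\ge2$, since $s_1=0$. Complete $g=f/s_N$ by Lemma~\ref{lem:complete} and put $\delta=\pi/(2N)$. By Lemma~\ref{lem:turn}, $N-1$ projections carry $(x,0,0)=u_0(x)$ to $\cos^{N-1}\!\delta\;u_{\pi/2-\delta}(x)$. The $\HH'$-component of this vector is $\cos^N\!\delta\;g(x)=f(x)$. Finish by projecting onto $0\oplus\HH'\oplus0$.
\end{proof}

To iterate a map, the output must overwrite the input. This costs about four times as many projections in the worst case.

\begin{theorem}[In-place factorization]\label{thm:inplace}
Let $N\ge3$ and let $f:D\to\HH$ satisfy $\Lip(f)<q_N$. There are anchors $C_1,\dots,C_N$ in $\HH\oplus\HH\oplus\R$ such that
\[
P_{C_N}\cdots P_{C_1}(x,0,0)=(f(x),0,0)\qquad(x\in D).
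\]
The last $\lceil N/2\rceil$ anchors are linear subspaces independent of $f$. If $D$ has at least two points, $q_N$ cannot be increased, in any ambient space.
\end{theorem}

\begin{proof}
Put $\delta=\pi/N$, $m=\lfloor N/2\rfloor$, $\alpha=m\delta$ and $\beta=(N-m-1)\delta$. Then $\alpha,\beta\in(0,\pi/2]$ and $\alpha+\beta=\pi-\delta$, so $\sin\alpha\sin\beta=\cos\delta+\cos\alpha\cos\beta$. Hence
\[
g(x)=\frac{\cos\delta\;f(x)/q_N-\cos\alpha\cos\beta\;x}{\sin\alpha\sin\beta}
\]
is a strict contraction. By Lemmas~\ref{lem:complete} and~\ref{lem:turn}, $m$ projections carry $(x,0,0)$ to $\cos^m\!\delta\;u_\alpha(x)$.

Let $V_\theta=\{(\cos\theta\,y,\sin\theta\,y,0):y\in\HH\}$. Projecting the current state onto $V_\beta$ gives the point with parameter
\[
y=\cos^m\!\delta\,\big(\cos\alpha\cos\beta\,x+\sin\alpha\sin\beta\,g(x)\big)=\cos^{m+1}\!\delta\;f(x)/q_N.
\]
Each of the $N-m-1$ projections onto $V_{\beta-\delta},\dots,V_0$ multiplies the parameter by $\cos\delta$. The final state is $(f(x),0,0)$.

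For sharpness, Lemma~\ref{lem:angle} with $\omega=\pi$ excludes $f(x)=-qx$ whenever $q>q_N$.
\end{proof}

\begin{corollary}[Best approximation of nonexpansive maps]
Let $B$ be the closed unit ball of $\HH\ne0$. Put $E_N=\sup_f\inf_\Pi\sup_{x\in B}\norm{\Pi x-f(x)}$, where $f:B\to B$ is nonexpansive and $\Pi$ is a product of $N\ge3$ projections in a Hilbert space containing $\HH$. Then $1-q_{N+1}\le E_N\le1-q_N$. Thus $E_N\sim\pi^2/(2N)$ in every dimension.
\end{corollary}

\begin{proof}
For the upper bound, realize $qf$ and let $q\uparrow q_N$. Suppose $\Pi$ approximates $-I$ within $\varepsilon<1$. Fix a unit vector $x$ and append the projection onto $\R x$. The images of $x$ and $-x$ now differ by $-2qx$ with $q\ge1-\varepsilon$. Lemma~\ref{lem:angle} gives $q\le q_{N+1}$.
\end{proof}

\begin{example}[Numerical depths and attention]
Since $s_{11}\approx0.894$ and $s_{12}\approx0.902$, every map on a bounded set with Lipschitz constant $0.9$ has depth exactly $12$. This applies equally to a scalar multiplication and to a multi-head attention layer. Softmax with inverse temperature $\beta$ is $\beta/2$-Lipschitz~\cite{source}, so for $\beta<1$ two projections compute it exactly on any bounded set.
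\end{example}

\paragraph*{Where it holds / where not}
No smoothness or compactness is needed. If $\Lip(f)=s_N$ exactly, we only determine that the depth is $N$ or $N+1$. Boundedness of $D$ cannot be dropped. Indeed, for $c\in C$ the sets $(C-c)/t$ decrease to the recession cone as $t\to\infty$, so $P_C(tz)/t$ converges. By nonexpansiveness, $\Pi(tz)/t$ converges for every finite product. This excludes $f(x)=\varepsilon x\sin\log|x|$ on $\R$ for every $\varepsilon>0$.

\section{Alternating Projections as a Stored-Program Computer}
So far each step has used a new anchor. A two-dimensional clock lets one convex set hold all of them.

\begin{theorem}[Every strict contraction is a limit map]\label{thm:alt}
Let $f:D\to\HH$ satisfy $\Lip(f)<q_N$. In $\HH\oplus\HH\oplus\R^3$ there are a closed linear hyperplane $M$, a bounded anchor $C$ and a vector $p\perp\HH$ such that
\[
(P_MP_C)^k(x+p)=f(x)+\frac{p}{\sqrt{k+1}}\qquad(x\in D,\ k\ge N).
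\]
\end{theorem}

\begin{proof}
\emph{The clock.} In the plane with coordinates $(\sigma,\tau)$, let $\Delta$ be the unit disk centered at $(0,1)$. Put $b_k=((k+1)^{-1/2},0)$ for $k\ge0$. For $k\ge1$ put $c_k=P_\Delta b_{k-1}$ and $n_k=b_{k-1}-c_k$. The first coordinate of $P_\Delta(\sigma,0)$ is $\sigma/\sqrt{1+\sigma^2}$, so $b_k$ is the projection of $c_k$ onto $\{\tau=0\}$. For $c$ on the circle $\partial\Delta$,
\[
\ip{n_k}{c-c_k}=-\tfrac12\norm{n_k}\norm{c-c_k}^2\le0.
\]
The points $c_j$ are distinct and nonzero, and they tend to $0\in\partial\Delta$. Hence there is $\eta>0$ such that
\begin{equation}\label{eq:margin}
\ip{n_k}{c-c_k}\le-\eta\qquad\text{for }1\le k\le N,\ \ c\in\{0\}\cup\{c_j:j\ne k\}.
\end{equation}

\emph{The anchors.} Let $v_k(x)\in\HH\oplus\HH\oplus\R$ be the state after $k$ projections in Theorem~\ref{thm:inplace}, with $v_k=v_N$ for $k>N$. All these states have norm at most some $\rho$. Choose $R>0$ with $R^2\eta\ge4\rho^2$. Let $M=\{\tau=0\}$, and let $C$ be the closed convex hull of the points $(v_j(y),Rc_j)$ with $j\ge1$ and $y\in D$. We claim that
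\begin{equation}\label{eq:tick}
P_C\big(v_{k-1}(x),Rb_{k-1}\big)=\big(v_k(x),Rc_k\big)\qquad(k\ge1).
\end{equation}
By~\eqref{eq:vi}, we must check that
\[
\ip{v_{k-1}(x)-v_k(x)}{v_j(y)-v_k(x)}+R^2\ip{n_k}{c_j-c_k}\le0.
\]
If $k>N$, the first term vanishes and the second is nonpositive. If $j=k\le N$, the second term vanishes and the first is nonpositive by~\eqref{eq:vi} for $C_k$. If $k\le N$ and $j\ne k$, the sum is at most $4\rho^2-R^2\eta\le0$.

This proves~\eqref{eq:tick}. The projection $P_M$ then replaces $Rc_k$ by $Rb_k$. Take $p=(0,Rb_0)$.
\end{proof}

\begin{corollary}[Limit maps of gradient descent]
Let $f:D\to\R^d$ be a strict contraction on a bounded set $D\subseteq\R^d$. There are a convex function $\Phi$ on $\R^{2d+2}$ with $1$-Lipschitz gradient and a vector $p$ such that gradient descent with unit step, started at $x+p$, converges to $f(x)$ for every $x\in D$.
\end{corollary}

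\begin{proof}
Restrict $\frac12\dist(\cdot,C)^2$ to $M\cong\R^{2d+2}$. Its gradient is $I-P_MP_C$.
\end{proof}

We can also move the description of $f$ out of the anchors and into the starting point.

\begin{theorem}[A universal pair]\label{thm:universal}
Let $B$ be the closed unit ball of $\ell_2$. There are a separable Hilbert space containing $\ell_2$, a closed hyperplane $M$ and an anchor $C$ with the following property. For every nonempty compact $D\subseteq B$ and every strict contraction $f:D\to B$, there is a vector $p_f\perp\ell_2$ such that
\[
(P_MP_C)^k(x+p_f)\longrightarrow f(x)\qquad\text{in norm, uniformly for }x\in D.
\]
The $\ell_2$-component equals $f(x)$ after finitely many steps.
\end{theorem}

\begin{proof}
\emph{Encoding programs.} Let $\mathcal F$ be the set of all such maps, and let $d(f,g)$ be the Hausdorff distance between their graphs. The graphs are compact subsets of $B\times B$, so $\mathcal F$ is a separable metric space of diameter at most $4$. For each $j\ge0$, partition $\mathcal F$ into countably many cells of diameter at most $4\cdot2^{-j}$, with a single cell when $j=0$. Assign orthonormal vectors to all pairs (level, cell). Put
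\[
\chi(f)=8\sum_{j\ge0}2^{-j}e_j(f),
\]
where $e_j(f)$ is the vector of the level-$j$ cell containing $f$. The map $\chi$ is bounded. If $f\ne g$ first lie in different cells at level $j$, then $d(f,g)\le8\cdot2^{-j}\le\norm{\chi(f)-\chi(g)}$.

\emph{An interpreter for each Lipschitz bound.} Fix $m\ge2$ and put $q=1-1/m$. Let $f,g\in\mathcal F$ be $q$-Lipschitz, with $x$ and $y$ in their respective domains. Comparing $(y,g(y))$ with a nearest point of the graph of $f$ gives
\[
\norm{f(x)-g(y)}\le q\norm{x-y}+2d(f,g).
\]
Therefore the map $U_m(x,a\chi(f))=(f(x),0)$, defined for all such $f$ and $x$, has a bounded domain and Lipschitz constant at most $\sqrt{q^2+4/a^2}$. Fix $a$ so large that this is below $1$. Apply the construction of Theorem~\ref{thm:alt} to $U_m$, and call the result machine $m$. Its constants $N,\rho,\eta,R$ depend on $m$, and $R$ may be enlarged freely.

In the proof of Theorem~\ref{thm:inplace}, the first component of every state is a multiple of the input or of the output, with coefficient in $[0,1/q_N]\subseteq[0,8]$. So in every machine, the component of any state in the input copy of $\ell_2$ has norm at most $8$.

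\emph{Merging the interpreters.} Place all machines in one Hilbert space. They share the input copy of $\ell_2$ and the coordinate $\tau$, and all their other coordinates are mutually orthogonal. Let $M=\{\tau=0\}$, and let $C$ be the closed convex hull of the generators of all machines.

We check that~\eqref{eq:tick} remains true for machine $m$. Write $\zeta=(v_k,Rc_k)$ and $\nu=(v_{k-1}-v_k,Rn_k)$, and let $\zeta'$ be a generator of another machine. Only shared coordinates contribute to $\ip{\nu}{\zeta'}$. The $\tau$-coordinate of $\nu$ is nonpositive and that of $\zeta'$ is nonnegative. Hence
\[
\ip{\nu}{\zeta'-\zeta}\le(8+\rho)\norm{v_{k-1}-v_k}+R^2\ip{n_k}{-c_k}.
\]
For $k>N$ the right side is nonpositive. For $k\le N$ it is at most $2\rho(8+\rho)-R^2\eta$ by~\eqref{eq:margin}. This bound involves only machine $m$, and it is nonpositive once $R$ is large.

Given $f$, choose $m$ with $\Lip(f)\le1-1/m$. Take $p_f=a\chi(f)+Rb_0$ in the coordinates of machine $m$.
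\end{proof}

\paragraph*{Where it holds / where not}
Limit maps are always nonexpansive, so Theorem~\ref{thm:alt} covers all of them up to an arbitrarily small uniform error. The outputs in Theorem~\ref{thm:universal} cannot range over all of $\ell_2$. Both anchors would then contain $\ell_2$, and neither projection could change the $\ell_2$-component.

\section{Evidence map for main results (assumptions \texorpdfstring{$\to$}{to} checks)}
\begin{table}[H]
\centering
\caption{Hypotheses and methods for the results above and below.}
\small
\begin{tabular}{@{}L{2.7cm}L{4cm}L{3.7cm}L{4.2cm}@{}}
\toprule
\textbf{Result}&\textbf{Assumptions}&\textbf{Decisive quantity}&\textbf{Method}\\
\midrule
Thms.~\ref{thm:factor}, \ref{thm:inplace}&bounded domain&$\Lip(f)$ against $s_N$, $q_N$&completion and turning\\[2pt]
Thms.~\ref{thm:alt}, \ref{thm:universal}&strict contraction; bounded (resp.\ compact) domain&clock margin $R^2\eta$&convex hull of prescribed orbits\\[2pt]
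Thm.~\ref{thm:switch}&two polyhedral proximal maps; a fixed point&length of the normalized orbit&spectral gaps; induction on dimension\\[2pt]
Thm.~\ref{thm:turing}&a recursively enumerable set&one cycle of three projections&counter machine simulation\\
\bottomrule
\end{tabular}
\end{table}

\section{Two Polyhedral Anchors: Finite Switching and Decidability}
The universal pair is infinite-dimensional. We now turn to anchors with a finite description, and show that two polyhedra cannot sustain an unbounded computation.

\begin{definition}[Polyhedral proximal maps]
A map $\R^n\to\R^n$ is \emph{polyhedral proximal} if it is nonexpansive, piecewise affine with finitely many pieces, and the gradient of a convex function.
\end{definition}

Examples are projections onto polyhedra and proximal maps of proper convex piecewise linear-quadratic functions~\cite[Prop.~12.30]{rw}. Another is $I-\gamma\nabla\phi$, where $\phi$ is convex and piecewise linear-quadratic with $L$-Lipschitz gradient and $0<\gamma\le1/L$. We use only pieces with nonempty interior, so their linear parts are symmetric positive semidefinite.

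\begin{theorem}[Finite switching]\label{thm:switch}
Let $S,T$ be polyhedral proximal maps such that $TS$ has a fixed point, and let $X\subseteq\R^n$ be bounded. There is $K<\infty$ with the following property. For every orbit $x_{j+1}=TSx_j$ with $x_0\in X$ and every affine function $\ell:\R^n\to\R$, each of the sequences $\sgn\ell(x_j)$ and $\sgn\ell(Sx_j)$ changes value at most $K$ times.
\end{theorem}

Convergence alone does not give this, because the limit may lie on the boundary of many pieces. The main work is the homogeneous problem seen from the limit.

\begin{definition}[Linear selections and runs]
A \emph{linear selection} is a continuous map $S:\R^n\to\R^n$ with a finite list of symmetric positive semidefinite matrices such that, for each $x$, we have $Sx=\Sigma x$ for some listed $\Sigma$. Consider an orbit $x_{j+1}=TSx_j$ of two linear selections. A \emph{run} is an interval of indices, possibly infinite, on which $Sx_j=\Sigma x_j$ and $x_{j+1}=\Theta\Sigma x_j$ for fixed matrices $\Sigma,\Theta$ from the lists of $S,T$. Every single index is a run.
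\end{definition}

\begin{lemma}[Basic inequality]\label{lem:selection}
A linear selection $S$ is positively homogeneous. If its matrices have norm at most $1$, then for all $x,y$ and $t\ge0$,
\[
\norm{Sy-tSx}^2\le\ip{y}{Sy}-2t\ip{Sx}{y}+t^2\ip{x}{Sx}.
\]
\end{lemma}

\begin{proof}
The function $t\mapsto S(tx)/t$ is continuous on $(0,\infty)$ and has finitely many values, so it is constant. On any line, two distinct affine maps agree in at most one point. By continuity, the line therefore splits into finitely many intervals on each of which $S$ agrees with one listed matrix. Differentiating along lines shows that $\phi(x)=\frac12\ip{x}{Sx}$ is convex with $1$-Lipschitz gradient $S$. Every such function satisfies
\[
\phi(y)\ge\phi(u)+\ip{\nabla\phi(u)}{y-u}+\tfrac12\norm{\nabla\phi(y)-\nabla\phi(u)}^2
\]
by~\cite[Thm.~2.1.5]{nesterov}. Take $u=tx$.
\end{proof}

The argument along rays also shows that a continuous selection of the listed matrices, defined only on a ball around $0$, extends by homogeneity to a linear selection on $\R^n$.

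\begin{proposition}[Uniformly few runs]\label{prop:runs}
For any two linear selections $S,T$ on $\R^n$ there is $K$ such that the index set of every orbit can be partitioned into at most $K$ runs.
\end{proposition}

\begin{proof}
We use induction on $n$; the case $n=0$ is trivial. Multiplying a selection and its list by a positive constant does not change the runs. So assume that all matrices have norm at most $1$, and put $F=TS$. All constants below are independent of the orbit.

If $x_n=0$, then $n+1$ runs suffice. Assume $x_n\ne0$. Put $z_{2j}=x_j$, $z_{2j+1}=Sx_j$ and $a_k=\ip{z_k}{z_{k+1}}$. The matrices lie between $0$ and $I$, so
\begin{equation}\label{eq:sandwich}
\norm{z_{k+1}}^2\le a_k\le\norm{z_k}^2.
\end{equation}
In particular, $(a_k)$ is nonincreasing.

\emph{Step 1: the decay ratios increase and are bounded below.} Write $x_j=Q_jx_0$, where $Q_0=I$ and each $Q_{j+1}$ has the form $\Theta\Sigma Q_j$. The kernels of the $Q_j$ increase, so $\ker Q_{i+1}=\ker Q_i$ for some $i\le n$. Seminorms on $\R^n$ with the same kernel are equivalent, and only finitely many pairs $(Q_i,Q_{i+1})$ can occur. Hence $\norm{x_{i+1}}^2\ge c\norm{x_i}^2>0$ for a constant $c\in(0,1]$. By~\eqref{eq:sandwich}, $a_{2i+1}>0$ and $a_{2i+1}\ge c\,a_{2i}$. In particular, $a_0,a_1>0$.

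Apply Lemma~\ref{lem:selection} to $S$ or $T$, with $x=z_k$, $y=z_{k+2}$ and $t=r_k:=a_{k+1}/a_k$. This gives
\begin{equation}\label{eq:residual}
\norm{z_{k+3}-r_kz_{k+1}}^2\le a_{k+2}-\frac{a_{k+1}^2}{a_k}=a_{k+1}(r_{k+1}-r_k).
\end{equation}
By induction all $a_k$ are positive, and $(r_k)$ is nondecreasing in $(0,1]$. Also $r_k\ge c$ for $k\ge2n$.

\emph{Step 2: the normalized orbit has bounded length.} Let $\Lambda\subset[0,1]$ consist of $0$, $1$ and the eigenvalues of all matrices $Y=\Sigma^{1/2}\Theta\Sigma^{1/2}$, where $\Sigma,\Theta$ come from the two lists in either order. Let $g>0$ be the least distance between distinct points of this finite set.

Fix $k$ and choose matrices with $z_{k+2}=\Sigma z_{k+1}$ and $z_{k+3}=\Theta z_{k+2}$. The vector $y=\Sigma^{1/2}z_{k+1}$ satisfies
\[
\norm y^2=a_{k+1},\qquad\ip{y}{Yy}=a_{k+2},\qquad Yy-r_ky=\Sigma^{1/2}(z_{k+3}-r_kz_{k+1}).
\]
Thus the spectral measure of $Y$ at $y/\norm y$ has mean $r_{k+1}$. By~\eqref{eq:residual}, its second moment about $r_k$, and hence its variance, is at most $r_{k+1}-r_k$.

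Choose consecutive points $\lambda_-<\lambda_+$ of $\Lambda$ with $r_{k+1}\in[\lambda_-,\lambda_+]$. The polynomial $(t-\lambda_-)(t-\lambda_+)$ is nonnegative on $\Lambda$. Integrating it against the spectral measure gives
\[
r_{k+1}-r_k\ge(r_{k+1}-\lambda_-)(\lambda_+-r_{k+1})\ge\tfrac g2\dist(r_{k+1},\Lambda).
\]
So $\dist(t,\Lambda)\le(1+2/g)(r_{k+1}-r_k)$ for all $t\in[r_k,r_{k+1}]$. Consequently
\[
\sum_k\sqrt{r_{k+1}-r_k}\le\sqrt{1+2/g}\int_0^1\frac{dt}{\sqrt{\dist(t,\Lambda)}}=:L_0<\infty.
\]
For $j>n$ put $e_j=x_j/\norm{x_j}$ and $\varepsilon_j=\sqrt{r_{2j}-r_{2j-1}}$. Using~\eqref{eq:sandwich} and~\eqref{eq:residual} with $k=2j-1$, we obtain
\begin{equation}\label{eq:length}
\norm{Fe_j-r_{2j-1}e_j}\le\varepsilon_j,\qquad\norm{e_{j+1}-e_j}\le\frac{2\varepsilon_j}{c},\qquad\sum_{j>n}\varepsilon_j\le L_0.
\end{equation}
The middle inequality follows from the first by normalizing $Fe_j$ and $r_{2j-1}e_j$.

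\emph{Step 3: near an eigenvector, one dimension splits off.} Let $E$ be the compact set of unit vectors $v$ with $Fv=\lambda v$ for some $\lambda\in[c,1]$. Fix $v\in E$ and put $w=Sv$. Then $w\ne0$ and $\ip vw\ge\norm w^2>0$.

Call a matrix $\Sigma$ of $S$ \emph{active} if $\Sigma v=w$, and a matrix $\Theta$ of $T$ \emph{active} if $\Theta w=\lambda v$. By continuity, only active matrices represent $S$ near $v$ and $T$ near $w$. Hence, for small $h$,
\[
S(v+h)=w+S'h,\qquad T(w+h)=\lambda v+T'h,
\]
where $S',T'$ are linear selections of the active matrices. Symmetry gives $\ip{\Sigma h}{v}=\ip hw$ and $\ip{\Theta h}{w}=\lambda\ip hv$ for active matrices. So each active $\Sigma$ maps $w^\perp$ into $v^\perp$, and each active $\Theta$ maps $v^\perp$ into $w^\perp$.

Since $\ip vw\ne0$, the inner product pairs $w^\perp$ and $v^\perp$ nondegenerately. Let the columns of $J_1$ and $J_2$ be dual bases of $w^\perp$ and $v^\perp$, so that $J_1^\top J_2=I$. Then $J_2J_1^\top$ is the identity on $v^\perp$, and $J_1J_2^\top$ is the identity on $w^\perp$. The maps
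\[
\tilde S=J_1^\top S'J_1,\qquad\tilde T=J_2^\top T'J_2
\]
are linear selections on $\R^{n-1}$, with matrices $\tilde\Sigma=J_1^\top\Sigma J_1$ and $\tilde\Theta=J_2^\top\Theta J_2$ for active $\Sigma,\Theta$.

By homogeneity there is an open cone $U_v\ni v$ on which, writing $x=tv+J_1\xi$,
\[
Sx=tw+J_2\tilde S\xi,\qquad Fx=\lambda tv+J_1\tilde T\tilde S\xi.
\]
Active matrices satisfy the matching identities $\Sigma x=tw+J_2\tilde\Sigma\xi$ and $\Theta\Sigma x=\lambda tv+J_1\tilde\Theta\tilde\Sigma\xi$. Therefore, while $x_j$ stays in $U_v$, the coordinates $\xi_j$ follow an orbit of $\tilde T\tilde S$, and runs of that orbit are runs of the original one. By induction, any interval of indices spent in $U_v$ splits into at most $K_v$ runs, for a constant $K_v$.

\emph{Step 4: counting.} Cover $E$ by finitely many cones $U_v$. There is $\eta>0$ with the following property: if $\norm e=1$ and $\norm{Fe-re}\le\eta$ for some $r\in[c,1]$, then the closed ball of radius $2\eta/c$ around $e$ lies in one of these cones. Otherwise, counterexamples with $\eta\to0$ would accumulate at a point of $E$, which is interior to one of the cones.

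Scan the indices $j>n$, adding up the $\varepsilon_j$. Whenever the sum exceeds $\eta$, mark the current index and reset the sum to zero. There are at most $L_0/\eta$ marks. On each maximal interval of unmarked indices, $\sum\varepsilon_j\le\eta$, so by~\eqref{eq:length} the orbit stays in one cone of the finite cover. Step 3 bounds the number of runs on each such interval. Treat the marked indices and the indices $0,\dots,n$ as single runs. The total is bounded independently of the orbit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
Nonexpansive gradients of convex functions are firmly nonexpansive. Hence $TS$ is averaged, and every orbit converges to a fixed point~\cite[Chs.~4, 5, 18]{bc}. Fix $x\in\overline X$ and let $x^*$ be the limit of its orbit. As in Step 3, there are $\varepsilon>0$ and linear selections $S',T'$ such that
\[
S(x^*+h)=Sx^*+S'h,\qquad T(Sx^*+h)=x^*+T'h\qquad(\norm h<\varepsilon).
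\]
Choose $m$ with $\norm{(TS)^mx-x^*}<\varepsilon/2$. By nonexpansiveness, any orbit with $\norm{x_0-x}<\varepsilon/2$ satisfies $\norm{Sx_j-Sx^*}\le\norm{x_j-x^*}<\varepsilon$ for $j\ge m$. Thus $(x_j-x^*)_{j\ge m}$ is an orbit of $T'S'$, and Proposition~\ref{prop:runs} splits it into boundedly many runs.

On a run starting at $j_0$ we have $x_{j_0+i}-x^*=(\Theta\Sigma)^i(x_{j_0}-x^*)$. For $i\ge1$, $(\Theta\Sigma)^i=\Theta\Sigma^{1/2}Y^{i-1}\Sigma^{1/2}$, where $Y=\Sigma^{1/2}\Theta\Sigma^{1/2}$. So for $i\ge2$, both $\ell(x_{j_0+i})$ and $\ell(Sx_{j_0+i})$ are linear combinations of at most $n+1$ exponentials $\lambda^i$ with $\lambda>0$. By Rolle's theorem, such a combination vanishes identically or has at most $n$ real zeros. Each run therefore contains at most $2n+2$ changes of sign value.

This proves the bound near each $x\in\overline X$. Compactness of $\overline X$ finishes the proof.
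\end{proof}

\begin{corollary}[Faces and supports stabilize]\label{cor:faces}
(i) For alternating projections between two nonempty polyhedra, the smallest face of each polyhedron containing its current iterate changes only finitely often.

(ii) For proximal gradient descent on the Lasso objective $\frac12\norm{Ax-b}^2+\mu\norm x_1$, with $\mu>0$ and constant step $0<\gamma\le1/\norm A^2$, the sign vector of the iterates is eventually constant.

In both cases the number of changes is uniformly bounded on bounded sets of starting points.
\end{corollary}

\begin{proof}
Fixed points exist, because two polyhedra attain their distance and the Lasso objective attains its minimum. Faces and sign vectors are determined by the signs of finitely many affine functions.
\end{proof}

\begin{corollary}[Decidability]\label{cor:decide}
Given nonempty rational polyhedra $A,B$ and a rational point $x_0$, let $x_{j+1}=P_BP_Ax_j$. The limit is rational and can be computed exactly. It is decidable whether the orbit ever enters a given rational polyhedron, and in particular whether it reaches $A\cap B$.
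\end{corollary}

\begin{proof}
On the sum of a face of $A$ and the normal cone along its relative interior, $P_A$ is the projection onto the affine hull of that face. The same holds for $B$. So we can compute finitely many rational polyhedral cells covering $\R^n$, on each of which $P_BP_A$ is a rational affine map. Its linear part $\Theta\Sigma$ is a product of two orthogonal projections.

The eigenvalues of $\Theta\Sigma$ are real and nonnegative. Along a rational orbit of such an affine map, a rational affine function therefore equals $\sum_\lambda p_\lambda(i)\lambda^i$ at all steps $i\ge n$. Here the $\lambda>0$ and the coefficients of the polynomials $p_\lambda$ are computable real algebraic numbers. Comparing the leading nonzero term, if any, with the others gives a computable index after which the sign is constant. Hence we can decide whether an affine orbit stays in its cell forever, and whether it ever meets a given rational polyhedron.

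For $j=0,1,\dots$, compute $x_j$. For each cell, test whether the orbit of $x_j$ under that cell's affine map stays in the cell forever. By Theorem~\ref{thm:switch} the true orbit eventually stays in one cell, so some test succeeds. From then on the affine orbit is the true orbit, which decides the reachability question. The limit is the unique fixed point of the affine map in $x_j+\operatorname{range}(I-\Theta\Sigma)$, so it is found by rational linear algebra.
\end{proof}

\paragraph*{Where it holds / where not}
The polyhedra may be disjoint, and neither uniqueness of the solution nor strict complementarity is assumed. The eventual face can be larger than the smallest face containing the limit. The step restriction $\gamma\le1/L$ is needed for Theorem~\ref{thm:switch}, since gradient descent on $x^2/2$ with $1<\gamma<2$ alternates signs forever. We give no explicit bound on $K$ or on the running time.

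\section{Three Polyhedral Anchors: Turing Completeness}\label{sec:three}
With one more anchor, stabilization of faces, decidability of termination and exact computability of the limit all fail.

\begin{theorem}[Three anchors simulate every machine]\label{thm:turing}
Let $Z\subseteq\mathbb N$ be recursively enumerable. In some Euclidean space there are rational linear subspaces $C_1,C_2$, a rational polyhedral cone $C_3$ and integer vectors $u,w$ with the following property. For $j\in\mathbb N$ and $x_k=(P_{C_3}P_{C_2}P_{C_1})^k(u+jw)$, these statements are equivalent:
\begin{enumerate}
\item[(a)] $j\in Z$;
\item[(b)] $x_k\in C_1\cap C_2\cap C_3$ for some $k$;
\item[(c)] $\lim_kx_k\ne0$;
\item[(d)] the smallest face of $C_3$ containing $x_k$ is eventually constant.
\end{enumerate}
In particular, for one fixed triple of anchors, each of (b), (c) and (d) is undecidable.
\end{theorem}

\begin{proof}
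\emph{A rectified linear recurrence.} By~\cite{minsky}, some counter machine halts on input $j$ exactly when $j\in Z$. The input is placed in the first counter, and the other counters start at zero. Each non-halting state $i$ acts on a counter $a(i)$. An \emph{increment} adds one and moves to a state $i^+$. A \emph{test} moves to a state $i^0$ if the counter is zero, and otherwise subtracts one and moves to $i^+$. We may assume that the machine starts in a non-halting state and empties all counters before entering its halting state $h$.

Write a configuration as $y=(\sigma,c)$, where $\sigma$ is the unit vector of the state and $c$ lists the counters. Put
\[
L_1y=\big((\sigma_i)_{i\ne h},\ c,\ (\sigma_i-c_{a(i)})_{i\text{ a test}}\big).
\]
The last block of $(L_1y)_+$ has entries $t_i\in\{0,1\}$, with $t_i=1$ exactly when the state is $i$ and its counter is zero. The next configuration is a linear function $L_2$ of $(L_1y)_+$:
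\begin{align*}
\sigma'&=\sum_{\text{increments}}\sigma_ie_{i^+}+\sum_{\text{tests}}\big(t_ie_{i^0}+(\sigma_i-t_i)e_{i^+}\big),\\
c'&=c+\sum_{\text{increments}}\sigma_ie_{a(i)}-\sum_{\text{tests}}(\sigma_i-t_i)e_{a(i)}.
\end{align*}
Define an integer matrix $W$ by $W(y,y')=(L_2y',L_1y)$. Let $\xi^0=(y_0,0)$, where $y_0$ is the initial configuration, and let $\xi^{k+1}=(W\xi^k)_+$. This recurrence performs one machine step every two iterations, and its support alternates between the two blocks. Use $h$ also for the coordinate $\sigma_h$ of the first block. This coordinate of $W\xi^k$ is zero until the halting step, when $W\xi^k=e_h$. Moreover, $We_h=0$.

\emph{The anchors.} Put $B=W^\top-I$. For a large integer $\beta$, the integer matrix $\beta I-B^\top B$ is symmetric and diagonally dominant with positive diagonal. It is therefore a sum of matrices $vv^\top$, with each $v$ of the form $e_i$ or $e_i\pm e_{i'}$. Taking these vectors as the rows of a matrix $E$ gives $B^\top B+E^\top E=\beta I$. With a scalar last coordinate $\alpha$, define
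\begin{gather*}
C_1=\{(\xi,\xi,0,\alpha)\},\qquad C_2=\{(\xi,B\xi,E\xi,\alpha)\},\\
C_3=\{(\xi,0,0,\alpha):\ \xi_i\ge0\text{ for }i\ne h,\ \ \xi_h\le\alpha\}.
\end{gather*}
We have $P_{C_1}(\xi,0,0,\alpha)=(\xi/2,\xi/2,0,\alpha)$. The projection of this point onto $C_2$ keeps $\alpha$ and has first block $(I+B^\top)\xi/(2+2\beta)$. With $\lambda=1/(2+2\beta)$, it follows that
\[
P_{C_3}P_{C_2}P_{C_1}(\xi,0,0,\alpha)=P_{C_3}(\lambda W\xi,0,0,\alpha).
\]

\emph{The orbit.} The point $x_0=(\xi^0,0,0,0)$ has the form $u+jw$. Before the machine halts, $x_k=(\lambda^k\xi^k,0,0,0)$. If it never halts, then $\xi^k\ne0$ and $\norm{\xi^k}=O(k)$. So $x_k$ tends to $0$ without reaching it, and its support keeps alternating. Hence (b), (c) and (d) all fail.

If the machine halts with $\xi^k=e_h$, then $x_k=\frac12\lambda^k(e_h,0,0,1)$ and $x_{k+1}=\frac12\lambda^k(0,0,0,1)$. The latter point is nonzero and lies in all three anchors. Hence (b), (c) and (d) all hold.
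\end{proof}

\begin{corollary}[The relaxation method]
There is a fixed finite system of homogeneous integer linear inequalities for which the following problem is undecidable: given an integer starting point, does cyclic projection onto the individual halfspaces reach a solution in finitely many steps?
\end{corollary}

\begin{proof}
Each anchor in Theorem~\ref{thm:turing} is defined by equations and inequalities with mutually orthogonal integer normals. For $C_1$ and $C_2$, use Gram--Schmidt and clear denominators. The projection onto the anchor is then the product of the projections onto these constraints. Projection onto a hyperplane is the product of the projections onto its two halfspaces. Listing all these halfspaces in order gives a method whose sweep is $P_{C_3}P_{C_2}P_{C_1}$.
\end{proof}

\paragraph*{Where it holds / where not}
The undecidability concerns exact arithmetic. The orbits in Theorem~\ref{thm:turing} converge to rational points and can be approximated quickly, but no algorithm always returns their exact limits. By Corollary~\ref{cor:decide}, three is the least number of polyhedra for which this happens.

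\section*{Future Work}
\textbf{Boundary depth.} Decide which maps with $\Lip(f)=s_N$ have depth $N$.\\
\textbf{Switching complexity.} Bound $K$ in Theorem~\ref{thm:switch} in terms of the input size, and find the complexity of the problems in Corollary~\ref{cor:decide}.\\
\textbf{Curved anchors.} Determine whether termination is decidable for two convex semialgebraic sets.

\end{document}
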